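# A sharp bound on the rank needed by low-rank semidefinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite convex program can be solved by writing $X=YY^T$ and adding columns to $Y$ until a local minimizer becomes global. We determine how many columns suffice, in terms of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the optimal dual matrix. For a linear cost and orthogonal trace constraints, as in the max-cut relaxation, every second-order critical point with $p$ columns is globally optimal as soon as $\lambda_1+\dots+\lambda_{p+1}>\lambda_n$. The solution may have any rank, and no genericity is assumed. Conversely, any values of these eigenvalues with $0<\lambda_1+\dots+\lambda_{p+1}<\lambda_n$ occur in a program that has a non-global local minimizer. The worst-case number of columns is therefore the rank of a strictly complementary solution *plus* the condition number of the dual matrix. An additive bound is also proved for smooth convex costs, block constraints and approximate critical points, and it allows outlying eigenvalues to be discarded at both ends of the spectrum.

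## 1 Introduction

Semidefinite relaxations have many variables, but their solutions often have small rank. Large instances are therefore solved through a factorization of the unknown, as proposed by Burer and Monteiro [4]. Each iteration becomes cheap, at the price of a nonconvex search.

This paper concerns the convex program
$$
\min_{X\in\mathbb S^n}\ f(X)\quad\text{s.t.}\quad \operatorname{Tr}(A_iX)=b_i,\ \ i=1,\dots,m,\qquad X\succeq0, \tag{1}
$$
and its factorization
$$
\min_{Y\in\mathbb R^{n\times p}}\ f(YY^T)\quad\text{s.t.}\quad \operatorname{Tr}(Y^TA_iY)=b_i,\ \ i=1,\dots,m. \tag{2}
$$
Except in Section 4, which treats a larger class, the constraints are as follows.

**Assumption 1.** *The $A_i$ are nonzero orthogonal projectors with $A_iA_j=0$ for $i\ne j$ and $\sum_iA_i=I$, and all $b_i$ are positive.*

The elliptope ($\operatorname{diag}X=\mathbf 1$) and the spectahedron ($\operatorname{Tr}X=1$) are examples. Up to a change of basis, this is the setting of Journée, Bach, Absil and Sepulchre [5] with $A_i\succeq0$, $b_i>0$ and a bounded feasible set.

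These authors proved that a rank-deficient local minimizer of (2) solves (1). Their algorithm, now called the Riemannian staircase, computes a local minimizer of (2), tests it for optimality in (1), and appends a column if the test fails. They proved that it stops by $p=n$, and reported that in practice it stops at the rank $r$ of the solution. The usefulness of the method depends on where the truth lies between these two values.

We answer this question in terms of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the optimal dual matrix. For a linear cost, all second-order critical points of (2) are optimal if
$$
\lambda_1+\lambda_2+\dots+\lambda_{p+1}>\lambda_n \tag{3}
$$
(Theorem 3). Apart from the case of equality, this is the best possible condition on these eigenvalues (Theorem 7). Under strict complementarity, with $\kappa=\lambda_n/\lambda_{r+1}$, the staircase thus needs at most
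$$
r+\lfloor\kappa\rfloor
$$
columns, whatever $n$ and $m$ are. Theorem 6 extends the additive bound to convex costs, block constraints and inexact solutions.

Earlier guarantees that allow any solution rank mostly depend on the size of the program. For almost every linear cost, $p(p+1)/2>m$ suffices [3]. This cannot be substantially lowered even when $r=1$ [13], and special costs on the elliptope have non-global local minimizers at $p=n/2$ [11]. For smaller $p$, second-order critical points are optimal up to an error of order $1/p$ [10]. Dimension-free bounds are known when the cost matrix has small rank [16] or small rank-width [14]. For a strongly convex cost without equality constraints, Zhang [15] obtained a bound of order $r$ times the squared condition number of $f$.

The closest results concern tight relaxations. Ling [6, 7] showed that the condition number of the dual matrix controls the landscape of synchronization problems whose solution has the smallest feasible rank. For a rank-one solution on the elliptope, Rakoto Endor and Waldspurger [12] obtained the condition $p\lambda_2>\lambda_n$ and showed that its constant is optimal. McRae [8] developed a diagonally rescaled form of it. Condition (3) contains this result and is weaker even for $r=1$. It also applies when $r>1$, where $\lambda_2=0$. As in [6, 9, 10], we sum the second-order condition over a family of directions. The new ingredients are a weighting of these directions by the inverse Lagrange multipliers and an eigenvalue-by-eigenvalue comparison with the dual matrix.

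Section 2 fixes the notation. Section 3 proves the criterion (3) and applies it to the algorithm. Section 4 gives the general bound. Sections 5 and 6 treat the elliptope and the spectahedron, and contain the matching examples.

## 2 Notations

We write $\langle Z_1,Z_2\rangle=\operatorname{Tr}(Z_1^TZ_2)$ and $\|\cdot\|$ for the Frobenius norm. The function $f$ is convex and twice continuously differentiable on an open convex set containing the feasible set. The constant $L\ge0$ satisfies $\nabla^2f(X)[E,E]\le L\|E\|^2$ for all feasible $X$ and all $E\in\mathbb S^n$.

All constraints considered in this paper have three properties. The identity lies in the span of the $A_i$, so feasible matrices have a common trace $\theta$. Some feasible matrix is positive definite. The matrices $A_iY$ are linearly independent at every feasible $Y$.

Let $Y$ be feasible and $X=YY^T$. A matrix $Z$ is *tangent* if $\langle A_iY,Z\rangle=0$ for all $i$. Define
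$$
S_Y=\nabla f(X)-\sum_i\sigma_iA_i,\qquad
Q_Y(Z)=\langle Z,S_YZ\rangle+\tfrac12\nabla^2f(X)[\dot X,\dot X],
$$
where $\dot X=ZY^T+YZ^T$ and $\sigma$ is the unique vector for which $S_YY$ is tangent. The Riemannian gradient and Hessian form of (2) are $2S_YY$ and $2Q_Y$. The point $Y$ is *second-order critical* if $S_YY=0$ and $Q_Y\ge0$ on tangent matrices. Local minimizers have this property. A second-order critical point is *spurious* if $YY^T$ does not solve (1).

Fix a solution $X_*=Y_*Y_*^T$ of (1), with $Y_*\in\mathbb R^{n\times r}$ of rank $r$. By the KKT conditions, the dual matrix $S_*=S_{Y_*}$ satisfies $S_*\succeq0$ and $S_*Y_*=0$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$. We choose orthonormal eigenvectors $\phi_1,\dots,\phi_n$, the first $r$ of which span the range of $Y_*$. Strict complementarity means $\lambda_{r+1}>0$, and is assumed only where stated.

Since $S_YY$ is tangent, $\langle S_Y,X\rangle=0$. Convexity then gives, for every feasible $Y$,
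$$
\max\{f(X)-f(X_*),\ \langle S_*,X\rangle\}\le\langle\nabla f(X),X-X_*\rangle=-\langle S_Y,X_*\rangle. \tag{4}
$$

Finally, let $H=\sum_iw_iA_i$ with $w_i>0$. The substitution $Y\mapsto H^{1/2}Y$ preserves Assumption 1 and spurious points, and it replaces $S_*$ by $H^{-1/2}S_*H^{-1/2}$. As in [8], the results for linear costs can be applied to any of these rescaled matrices.

## 3 Optimality conditions for a linear cost

In this section Assumption 1 holds and $f$ is linear. We first rewrite the second-order condition at a spurious point, and then compare the result with the spectrum of $S_*$.

### 3.1 Second-order optimality conditions

Let $Y$ be spurious, with $p\ge2$. Write $S_Y=S_*-D$, where $D$ is a combination of the $A_i$. Then $S_*Y=DY$, and
$$
e:=f(X)-f(X_*)=\langle S_*,X\rangle=\langle D,X\rangle=\langle D,X_*\rangle>0 .
$$
In particular $S_*\ne0$, and we scale $f$ so that $\lambda_n=1$. Set
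$$
B=I-S_*\succeq0,\qquad \Lambda=I-D=\sum_i\mu_iA_i .
$$
Thus $S_Y=\Lambda-B$, $BY=\Lambda Y$ and $BY_*=Y_*$.

**Lemma 1.** *All $\mu_i$ are positive. With $N=\Lambda^{-1}-I$, every $\Gamma\in\mathbb R^{r\times p}$ and $c\in\mathbb R$ satisfy*
$$
\langle Y_*\Gamma,NY_*\Gamma\rangle\le\sum_i\frac{\big(\langle A_iY,Y_*\Gamma\rangle-c\mu_ib_i\big)^2}{\mu_ib_i}. \tag{5}
$$

*Proof.* For every $V\in\mathbb R^{n\times p}$ and every tangent $Z$, the positivity of $B$ and the second-order condition give
$$
2\langle BV,Z\rangle-\langle V,BV\rangle\le\langle Z,BZ\rangle\le\langle Z,\Lambda Z\rangle. \tag{6}
$$
The orthogonal projection onto tangent matrices is $\mathcal P(V)=V-\sum_ib_i^{-1}\langle A_iY,V\rangle A_iY$.

Fix $i$ and a column $u$ of $Y_*$ with $A_iu\neq0$. As $p\ge2$, there is a vector $v$ for which $Z_0=\mathcal P(A_iuv^T)$ is nonzero. With $V=uv^T$ and $Z=tZ_0$, inequality (6) reads $2t\|Z_0\|^2-\|V\|^2\le t^2\mu_i\|Z_0\|^2$. This holds for all $t$, so $\mu_i>0$.

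For arbitrary $V$, the matrix $Z=\Lambda^{-1}\mathcal P(BV)$ is tangent. Inserting it in (6) yields
$$
\langle BV,\Lambda^{-1}BV\rangle-\langle V,BV\rangle\le\sum_i\frac{\langle A_iY,BV\rangle^2}{\mu_ib_i}.
$$
Take $V=Y_*\Gamma-cY$, so that $BV=Y_*\Gamma-c\Lambda Y$. Both terms on the left contain $-2c\langle Y_*\Gamma,Y\rangle+c^2\langle Y,\Lambda Y\rangle$. These parts cancel, and (5) remains. $\square$

Define $G=Y^TNY$ and $\eta=\operatorname{Tr}G$. The matrix $N=D+D\Lambda^{-1}D$ is a combination of the $A_i$, and $Y^TDY=Y^TS_*Y$. Hence
$$
G\succeq0,\qquad \eta=\langle N,X\rangle=\langle N,X_*\rangle\ge e>0. \tag{7}
$$

**Lemma 2.** *Let either (a) $R\in\mathbb R^{p\times1}$ and $U=0$, or (b) $R\in\mathbb R^{p\times r}$ and $U=Y_*$. Put $W=YR-U$. If $\langle W,S_*W\rangle\ge\lambda\|W\|^2$ for some $\lambda\in[0,1]$, then*
$$
\langle R,GR\rangle\ge\lambda\eta\|R\|^2 .
$$

*Proof.* Write $g=\langle R,GR\rangle$ and $h=\|W\|^2$. It suffices to prove
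$$
\eta\|R\|^2\le g+h\qquad\text{and}\qquad\lambda(g+h)\le g. \tag{8}
$$

*First inequality, case (a).* Sum (5) over $\Gamma=e_aR^T$, $a=1,\dots,r$, with $c=0$. By (7) and $\|A_iY_*\|^2=b_i$,
$$
\eta\|R\|^2\le\sum_i\frac{\|Y_*^TA_iYR\|^2}{\mu_ib_i}\le\sum_i\frac{\|A_iYR\|^2}{\mu_i}=g+h .
$$

*First inequality, case (b).* Let $\Omega_{ab}=e_ae_b^T-e_be_a^T\in\mathbb R^{r\times r}$. Sum (5) over the pairs $(\Gamma,c)=(R^T,1)$ and $(\Omega_{ab}R^T,0)$ with $a<b$. Every symmetric matrix $M$ satisfies
$$
M+\sum_{a<b}\Omega_{ab}M\Omega_{ab}^T=(\operatorname{Tr}M)\,I .
$$
Applied to $M=R^TR$, this shows that the left-hand sides add up to $\eta\|R\|^2$.

For the right-hand sides, put $K=Y_*^TA_iW$. The matrix $Y_*^TA_iYR$ equals $K$ plus a symmetric matrix of trace $b_i$. The numerators with index $i$ therefore add up to
$$
\big((1-\mu_i)b_i+\operatorname{Tr}K\big)^2+\|K\|^2-\operatorname{Tr}(K^2). \tag{9}
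$$
Let $s_a$ be the singular values of $K$. The number $(\operatorname{Tr}K)^2-\operatorname{Tr}(K^2)$ is twice the trace of the second exterior power of $K$, so it is at most $2\sum_{a<b}s_as_b$. Consequently,
$$
(\operatorname{Tr}K)^2-\operatorname{Tr}(K^2)+\|K\|^2\le\Big(\sum_as_a\Big)^2\le b_i\|A_iW\|^2 .
$$
Thus (9) is at most $b_i\|A_i(W+DY_*)\|^2$. Since $W+DY_*=YR-\Lambda Y_*$,
$$
\eta\|R\|^2\le\|\Lambda^{-1/2}(YR-\Lambda Y_*)\|^2
=g+\|YR\|^2-2\langle YR,Y_*\rangle+\|Y_*\|^2-e=g+h-e .
$$

*Second inequality.* Let $\alpha=\langle W,S_*W\rangle$. In both cases $DYR=S_*W$, $S_*U=0$ and $\langle U,DU\rangle\ge0$. Hence $\langle W,DW\rangle=\alpha+\langle U,DU\rangle\ge\alpha$, that is, $\langle W,\Lambda W\rangle\le h-\alpha$. For every $t\ge0$,
$$
g=\alpha+\langle S_*W,\Lambda^{-1}S_*W\rangle\ge\alpha+2t\alpha-t^2(h-\alpha)\ge\big((1+t)^2\lambda-t^2\big)h .
$$
If $\lambda<1$, the choice $t=\lambda/(1-\lambda)$ gives $(1-\lambda)g\ge\lambda h$. If $\lambda=1$, letting $t\to\infty$ gives $h=0$. This proves (8). $\square$

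### 3.2 A spectral condition for global optimality

**Theorem 3.** *Let Assumption 1 hold, let $f$ be linear, and let $p<n$. If*
$$
\lambda_1+\dots+\lambda_{p+1}>\lambda_n,
$$
*then every second-order critical point $Y$ of (2) gives a solution $YY^T$ of (1).*

*Proof.* The hypothesis forces $p\ge2$. Suppose that $Y$ is spurious and use the notation of Section 3.1. Let $\gamma_1\le\dots\le\gamma_p$ be the eigenvalues of $G$. We claim that
$$
\gamma_j\ge\eta\,\lambda_{j+1},\qquad j=1,\dots,p. \tag{10}
$$
For $j<r$, this follows from $G\succeq0$ and $\lambda_{j+1}=0$.

Let $j\ge r$. In the span of the first $j$ eigenvectors of $G$, impose the $j-r$ conditions $\phi_k^TYv=0$ for $r<k\le j$. Let $\mathcal U$ be an $r$-dimensional space of solutions. For $v\in\mathcal U$ we can write
$$
Yv=Y_*Tv+w,\qquad w\in\operatorname{span}(\phi_{j+1},\dots,\phi_n),
$$
with a linear map $T:\mathcal U\to\mathbb R^r$.

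If $T$ is singular, let $R$ be a nonzero vector of its kernel. Otherwise, let $R$ have columns in $\mathcal U$ and satisfy $TR=I_r$. These are cases (a) and (b) of Lemma 2, with $\lambda=\lambda_{j+1}$. Therefore
$$
\gamma_j\|R\|^2\ge\langle R,GR\rangle\ge\eta\lambda_{j+1}\|R\|^2,
$$
which proves (10).

Summing (10) gives $\eta=\operatorname{Tr}G\ge\eta(\lambda_2+\dots+\lambda_{p+1})$. Since $\eta>0$, $\lambda_1=0$ and $\lambda_n=1$, this contradicts the hypothesis. $\square$

### 3.3 The rank at which the algorithm stops

Consider the algorithm of [5], started with $p_0$ columns. At each width it computes a second-order critical point $Y$, and it stops if $S_Y\succeq0$.

**Corollary 4.** *Let Assumption 1 hold, let $f$ be linear, and let $\lambda_{k+1}>0$. Then (2) has no spurious point for any*
$$
p\ge\bar p:=k+\lfloor\lambda_n/\lambda_{k+1}\rfloor ,
$$
*and the algorithm stops with at most $\max(p_0,\bar p)$ columns. Under strict complementarity one can take $k=r$.*

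*Proof.* If $\bar p\le p<n$, then $\lambda_1+\dots+\lambda_{p+1}\ge(p+1-k)\lambda_{k+1}>\lambda_n$, and Theorem 3 applies.

For $p\ge n$ the argument of [5] applies. If $Yv=0$ for some $v\ne0$, every $uv^T$ is tangent, so $S_Y\succeq0$. Otherwise $Y$ is invertible and $S_Y=0$. In both cases (4) gives optimality.

Finally, if $YY^T$ is optimal, the KKT conditions and the uniqueness of the multipliers give $S_Y\succeq0$, so the algorithm stops. $\square$

The algorithm does not need to know $S_*$, and the bound holds whichever second-order critical points the inner solver returns.

## 4 Convex costs, block constraints and inexact solutions

We now allow a nonlinear cost and replace Assumption 1 by the following.

**Assumption 2.** *The coordinates of $\mathbb R^n$ are indexed by triples $(j,a,s)$, where $j$ labels a block, $1\le a\le d_j$ and $1\le s\le m_j$. The constraints are*
$$
\sum_sX_{(j,a,s),(j,a',s)}=b_j\delta_{aa'},\qquad a\le a',
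$$
*with $b_j>0$. We set $d=\max_jd_j$.*

In a suitable orthonormal basis, Assumption 1 is the case $d=1$. The case $m_j=1$ fixes the diagonal blocks of $X$, as in the synchronization of rotations. A single block gives a constraint on a partial trace.

Let $\mathfrak A$ be the algebra of matrices $H=\bigoplus_jH_j\otimes I_{m_j}$ with $H_j\in\mathbb R^{d_j\times d_j}$. Its symmetric elements form the span of the $A_i$. Every feasible $X$ satisfies $\operatorname{Tr}(HX)=\sum_jb_j\operatorname{Tr}H_j$.

We view block $j$ of a vector $x$ as a $d_j\times m_j$ matrix $x_j$. Let $F(x,u)$ be the element of $\mathfrak A$ with blocks $x_ju_j^T/b_j$. Note that $HF(x,u)=F(Hx,u)$ for $H\in\mathfrak A$. The tangent directions in the next lemma generalize those of McRae and Boumal [9].

**Lemma 5.** *Let $Y$ be feasible.*

1. *The matrix $uv^T-F(Yv,u)Y$ is tangent for all $u\in\mathbb R^n$ and $v\in\mathbb R^p$.*
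2. *If $u$ runs over the columns of a factor of a feasible matrix, then $\sum_u\|F(x,u)Y\|^2\le d\|x\|^2$.*
3. *If $E_1,E_2,\dots$ are orthonormal elements of $\mathfrak AY$, then $\sum_aE_aE_a^T\preceq dI$.*

*Proof.* For $H\in\mathfrak A$,
$$
\langle HY,F(x,u)Y\rangle=\sum_j\operatorname{Tr}(H_j^Tx_ju_j^T)=x^THu. \tag{11}
$$
Taking $H$ symmetric and $x=Yv$ gives the first statement.

The second follows from $\|F(x,u)Y\|^2=\sum_j\|x_ju_j^T\|^2/b_j$ and $\sum_u\|u_j\|^2=b_jd_j$.

By (11), the orthogonal projection of $xv^T$ onto $\mathfrak AY$ is $F(x,Yv)Y$. Bessel's inequality and the second statement then give
$$
\sum_a\|E_a^Tx\|^2=\sum_{c=1}^p\sum_a\langle E_a,xe_c^T\rangle^2\le\sum_{c=1}^p\|F(x,Ye_c)Y\|^2\le d\|x\|^2.\qquad\square
$$

The next theorem discards the $k$ smallest and the $l$ largest eigenvalues of $S_*$, at an additive price.

**Theorem 6.** *Let Assumption 2 hold. Let $k,l\ge0$ satisfy $k+l<n$ and $\lambda_{k+1}>0$. Set*
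$$
\kappa=\frac{\lambda_{n-l}+11L\theta}{\lambda_{k+1}},\qquad \gamma=p-k-(d+1)l-d\kappa ,
$$
*and suppose that $\gamma>0$. If $Y$ is feasible, $\|S_YY\|\le\varepsilon_1$, and $Q_Y(Z)\ge-\varepsilon_2\|Z\|^2$ for all tangent $Z$, with $\varepsilon_1,\varepsilon_2\ge0$, then*
$$
f(YY^T)-f(X_*)\le\frac{d^2\varepsilon_1^2}{\gamma^2\lambda_{k+1}}+\frac{2p\theta\varepsilon_2}{\gamma}. \tag{12}
$$
*In particular, (2) has no spurious point when $p>k+(d+1)l+d\kappa$.*

*Proof.* Let $J=-\langle S_Y,X_*\rangle$. By (4), it suffices to bound $J$.

*Step 1: a positive definite majorant.* Put $\Delta=\nabla f(X)-\nabla f(X_*)$, so that $\|\Delta\|\le L\|X-X_*\|\le\sqrt2L\theta$. Write
$$
S:=S_Y+\varepsilon_2I=S_*+\Delta-D,\qquad D=D^T\in\mathfrak A .
$$
Every tangent $Z$ satisfies
$$
0\le\langle Z,SZ\rangle+2L\|ZY^T\|^2. \tag{13}
$$
There is an $n\times l$ matrix $\Phi$ with $S_*\preceq\lambda_{n-l}I+\Phi\Phi^T$. Choose $\beta>\lambda_{n-l}+(4+\sqrt2)L\theta$ such that $\Lambda=\beta I-D$ is invertible. Then $|\Lambda|=(\Lambda^2)^{1/2}$ belongs to $\mathfrak A$, and
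$$
S+4L\theta I\preceq\Lambda+\Phi\Phi^T\preceq M:=|\Lambda|+\Phi\Phi^T. \tag{14}
$$

Let $P\in\mathfrak A$ be the projector onto the negative eigenspaces of $\Lambda$, and let $h$ be its rank. We claim that $h\le l$. The matrices $Z=PZ$ form a space of dimension $hp$. Tangency imposes at most $\dim(P\mathfrak A)\le hd$ conditions on this space, and $\Phi^TZ=0$ imposes at most $lp$. A nonzero solution would contradict (13) and (14), because $\|ZY^T\|^2\le\theta\|Z\|^2$. Hence $h(p-d)\le lp$. Since $\kappa\ge1$, we have $p>d(l+1)$, and the claim follows.

*Step 2: columns of small norm.* Let $q=p-k-l$. Choose $V\in\mathbb R^{p\times q}$ with orthonormal columns such that $W=YV$ satisfies $PW=0$ and $\phi_i^TW=0$ for $i\le k$. Put $w=\|W\|^2$. Then $w\le\theta$, and (4) gives
$$
\lambda_{k+1}w\le\langle W,S_*W\rangle\le\langle S_*,X\rangle\le J. \tag{15}
$$
Moreover, $PW=0$ and $\Lambda=\beta I+S-S_*-\Delta$ imply
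$$
\langle W,|\Lambda|W\rangle=\langle W,\Lambda W\rangle\le(\beta+\sqrt2L\theta-\lambda_{k+1})w+\varepsilon_1\sqrt w+\varepsilon_2\theta. \tag{16}
$$

*Step 3: test directions.* Let $E_1,\dots,E_m$ be an orthonormal basis of the span of the matrices $|\Lambda|^{-1/2}A_iY$. This span is contained in $\mathfrak AY$. Write
$$
M^{-1}=|\Lambda|^{-1/2}(I-\Theta)|\Lambda|^{-1/2},
$$
where $0\preceq\Theta\prec I$ and $\operatorname{rank}\Theta\le l$. The matrix $T$ with entries $T_{ab}=\langle E_a,\Theta E_b\rangle$ satisfies $0\preceq T\prec I$. By Lemma 5(3), $\operatorname{Tr}T\le dl$.

For a column $u$ of $Y_*$, set
$$
z_u=M^{-1}Su,\qquad \eta_u=z_u^TMz_u-u^TSu .
$$
For $v\in\mathbb R^p$, define $\xi_u(v)\in\mathbb R^m$ by
$$
\xi_u(v)_a=\langle E_a,|\Lambda|^{1/2}(u-z_u)v^T\rangle .
$$
The matrix $Z=(u-z_u)v^T-Z_1$ is tangent exactly when $\langle|\Lambda|^{1/2}E_a,Z_1\rangle=\xi_u(v)_a$ for all $a$. The minimum of $\langle Z_1,MZ_1\rangle$ under these equations is $\xi_u(v)^T(I-T)^{-1}\xi_u(v)$.

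Take the minimizer $Z_1$ and put $Z'=Z-uv^T$. We have $\|ZY^T\|^2\le2\|u\|^2\|Yv\|^2+2\theta\|Z'\|^2$. Thus (13) and (14) give
$$
0\le u^TSu\,\|v\|^2+2\langle Suv^T,Z'\rangle+\langle Z',MZ'\rangle+4L\|u\|^2\|Yv\|^2 .
$$
As $Z'+z_uv^T=-Z_1$, completing the square yields
$$
\eta_u\|v\|^2\le\xi_u(v)^T(I-T)^{-1}\xi_u(v)+4L\|u\|^2\|Yv\|^2. \tag{17}
$$

Let $\Xi_u$ be the matrix whose $q$ columns stack $\xi_u(v)$ on top of $2\sqrt L\|u\|Yv$, as $v$ runs over the columns of $V$. Extend $T$ by zeros. By (17), the matrix $\tilde\Xi=(I-T)^{-1/2}\Xi_u$ satisfies $\tilde\Xi^T\tilde\Xi\succeq\eta_uI_q$. If $\eta_u>0$, then $\tilde\Xi\tilde\Xi^T$ dominates $\eta_u$ times a projector of rank $q$. With $q'=q-dl=\gamma+d\kappa>d$, we obtain
$$
\|\Xi_u\|^2=\langle I-T,\tilde\Xi\tilde\Xi^T\rangle\ge q'\eta_u. \tag{18}
$$
This inequality is trivial if $\eta_u\le0$.

*Step 4: summation.* Put $g=\sum_uz_u^TMz_u$, so that $\sum_u\eta_u=g+J-\varepsilon_2\theta$. Split each $\Xi_u$ into the part that is linear in $z_u$ and the rest. By Lemma 5(3) and $|\Lambda|\preceq M$, the squared norms of the first parts add up to at most $dg$.

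For the rest, Lemma 5(1) gives
$$
\langle E_a,|\Lambda|^{1/2}uv^T\rangle=\langle E_a,F(|\Lambda|^{1/2}Yv,u)Y\rangle .
$$
By Bessel's inequality and Lemma 5(2), the squared norms of these parts add up to at most
$$
\alpha:=d\langle W,|\Lambda|W\rangle+4L\theta w .
$$
Summing (18), and using the triangle and Cauchy–Schwarz inequalities,
$$
q'(g+J-\varepsilon_2\theta)\le\big(\sqrt\alpha+\sqrt{dg}\big)^2\le q'\Big(\frac{\alpha}{q'-d}+g\Big).
$$
The term $g$ cancels, so $(q'-d)(J-\varepsilon_2\theta)\le\alpha$.

Let $\kappa_\beta=(\beta+(4+\sqrt2)L\theta)/\lambda_{k+1}\ge1$. By (15) and (16),
$$
\alpha\le d(\kappa_\beta-1)J+d\varepsilon_1\sqrt{J/\lambda_{k+1}}+d\varepsilon_2\theta .
$$
Let $\beta$ decrease to its lower bound. The limit of $\kappa_\beta$ is at most $\kappa$, because $8+2\sqrt2<11$. Therefore
$$
\gamma J\le d\varepsilon_1\sqrt{J/\lambda_{k+1}}+q'\theta\varepsilon_2\le\frac{\gamma J}2+\frac{d^2\varepsilon_1^2}{2\gamma\lambda_{k+1}}+p\theta\varepsilon_2,
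$$
which gives (12). $\square$

For $d=1$, $L=0$ and $l=0$, Theorem 6 asks for only one more column than Corollary 4. Taking $l=1$ removes a single large eigenvalue, such as the one created by a penalty on unbalanced cuts.

The theorem also gives an iteration bound. On a compact submanifold and for a smooth cost, the Riemannian trust-region method of [2] reaches a point with gradient norm at most $\varepsilon$ and Hessian at least $-\varepsilon I$ in $O(\varepsilon^{-3})$ iterations. At any width with $\gamma>0$, it therefore solves (1) to accuracy $O(\varepsilon)$ from every starting point, without any random perturbation of the cost. The implied constants depend on the program.

## 5 The elliptope: sharpness and the max-cut relaxation

In this section the program is
$$
\min\ \operatorname{Tr}(CX)\quad\text{s.t.}\quad\operatorname{diag}X=\mathbf 1,\quad X\succeq0. \tag{19}
$$

### 5.1 A converse to the spectral condition

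The following construction starts from a configuration of signed coordinate vectors, a device also used in [11]. The multiplicities of these vectors are tuned to the prescribed spectrum.

**Theorem 7.** *Let $p\ge2$ and $0=\ell_0\le\ell_1\le\dots\le\ell_p$, with $0<\sum_a\ell_a<1$. Let $r$ be the number of zeros in this list. There is a program (19) with the following properties.*

1. *The eigenvalues of $S_*$ are $\ell_0,\dots,\ell_p,1,\dots,1$.*
2. *The solution is unique and has rank $r$.*
3. *The factorization with $p$ columns has a spurious local minimizer of rank $p$, whose Hessian is positive definite modulo the rotations $Y\mapsto YO$, $O^TO=I$.*

*Proof.* Let $t$ be large. For $1\le a\le p$, choose even integers
$$
n_a=2t+O(1)\quad(a<r),\qquad n_a=(1-\ell_a)t+O(1)\quad(a\ge r).
$$
Put $c=2(p-1)$. Let $\nu_a=1$ for $a<r$. For $a\ge r$, let $\nu_a$ be the larger root of $\nu^2-(1-\ell_a)\nu+c\ell_a/n_a=0$. This root lies in $(0,1)$ for large $t$ and tends to $1-\ell_a$. For every $a$,
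$$
\frac{n_a\nu_a^2+c}{n_a\nu_a+c}=1-\ell_a. \tag{20}
$$

The rows $y_i$ of $Y$ and the entries $\mu_i$ of a diagonal matrix $\Lambda$ are as follows.

- For each $a$, there are $n_a/2$ rows $e_a$ and $n_a/2$ rows $-e_a$, with $\mu_i=\nu_a$.
- For each $a<b$, there are four rows $(\pm e_a\pm e_b)/\sqrt2$, with $\mu_i=1$.

Let $K$ consist of the first $r-1$ columns of $Y$, and denote its rows by $K_i$. Then $\Lambda K=K$. Define
$$
u_i=\big(1-\tfrac12\|K_i\|^2\big)^{1/2},\qquad
B=\frac{uu^T}{\|u\|^2}+\Lambda Y(Y^T\Lambda Y)^{-1}Y^T\Lambda,\qquad C=I-B .
$$
Pair each row with an opposite row. Under this pairing, $u$ and $\Lambda$ are even and $Y$ is odd. Hence $u^TY=u^T\Lambda Y=0$.

*Spectrum and solution.* For $s=1,2$, the matrix $Y^T\Lambda^sY$ is diagonal with entries $n_a\nu_a^s+c$. By (20), the vector $u$ and the columns of $\Lambda Y$ are orthogonal eigenvectors of $C$, with eigenvalues $\ell_0,\dots,\ell_p$. All other eigenvalues equal one.

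The kernel of $C$ is spanned by $u$ and the columns of $K$. Hence the feasible matrix $X_*=uu^T+\frac12KK^T$ is optimal, it has rank $r$, and $S_*=C$.

Any solution has the form $\alpha uu^T+u(Kz)^T+Kzu^T+KMK^T$ with $M$ symmetric. The constraints at the rows $\pm e_p$ give $\alpha=1$. Those at the rows $\pm e_a$ with $a<r$ give $z=0$ and $M_{aa}=\frac12$. The mixed rows give $M_{ab}=0$ for $a\neq b$. The solution is thus unique.

*The spurious point.* Since $BY=\Lambda Y$, the point $Y$ is critical, with $S_Y=\Lambda-B$. Its cost is $\sum_i(1-\mu_i)>0$, while the optimal value is zero. The even and odd parts of a tangent matrix are tangent, and they are orthogonal for $Q_Y$. We treat them separately.

For odd $Z$, the value $Q_Y(Z)$ is the squared distance from $\Lambda^{1/2}Z$ to the space of matrices $\Lambda^{1/2}Y\Omega$ with $\Omega\in\mathbb R^{p\times p}$. It vanishes only if $Z=Y\Omega$. Tangency then gives $y_i^T\Omega y_i=0$ for all rows. Hence $\Omega$ is skew-symmetric and $Z$ is an infinitesimal rotation.

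For even $Z$, we have $Q_Y(Z)=\langle Z,\Lambda Z\rangle-\|Z^Tu\|^2/\|u\|^2$. Row $i$ of $Z$ is orthogonal to $y_i$. So for every unit vector $v$,
$$
(u^TZv)^2\le\langle Z,\Lambda Z\rangle\sum_i\frac{u_i^2}{\mu_i}\big(1-(y_i^Tv)^2\big).
$$
The last sum minus $\|u\|^2$ is at most
$$
\sum_{a\ge r}n_a\Big(\frac1{\nu_a}-1\Big)-\sum_{a<r}\frac{n_a}2v_a^2-\sum_{a\ge r}\frac{n_a}{\nu_a}v_a^2=t\Big(\sum_a\ell_a-1+o(1)\Big),
$$
uniformly in $v$. This is negative for large $t$. Hence $Q_Y(Z)>0$ for every nonzero even tangent $Z$.

The Hessian is therefore positive definite on the quotient by rotations, and $Y$ is a local minimizer. $\square$

Being nondegenerate, these minimizers persist under small changes of $C$. Genericity of the cost thus cannot weaken (3).

To see that $r+\lfloor\kappa\rfloor$ is sharp, take a non-integer $\kappa>1$ and $p=r+\lfloor\kappa\rfloor-1\ge2$. Apply Theorem 7 to $r$ zeros followed by $\lfloor\kappa\rfloor$ copies of $1/\kappa$. It produces a spurious local minimizer one column below the bound of Corollary 4.

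The inequality in (3) must also be strict. The Laplacian of the 4-cycle has eigenvalues $0,2,2,4$, and with this cost the rows $e_1,e_2,-e_1,-e_2$ form a spurious second-order critical point.

### 5.2 Applications to graphs

If $C$ is the weighted adjacency matrix of a graph, (19) is the max-cut relaxation. Assume that the weights are nonnegative and that the degrees $w_i=\sum_jC_{ij}$ are positive. Let $\hat C_{ij}=C_{ij}/\sqrt{w_iw_j}$.

**Corollary 8.** *Let $\delta>0$. Suppose that a solution of the relaxation cuts at least a fraction $(1+\delta)/2$ of the weight at every vertex, that is, $\sum_jC_{ij}(1-X_{*ij})\ge(1+\delta)w_i$ for all $i$. If $\hat C$ has $k$ eigenvalues below $-\delta/2$, there is no spurious point for $p\ge k+4/\delta$.*

*Proof.* Here $S_*=C+\operatorname{Diag}(h)$, with $h_i=-\sum_jC_{ij}X_{*ij}\in[\delta w_i,w_i]$. Rescaling by the degrees gives $\hat C+\operatorname{Diag}(h_i/w_i)$. This matrix has $\lambda_{k+1}\ge\delta/2$ and $\lambda_n\le2$, so Corollary 4 applies. $\square$

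For an unweighted graph of minimum degree at least $cn$, we have $\|\hat C\|^2\le1/c$, and so $k\le4/(c\delta^2)$. Under the hypothesis of the corollary, a number of columns depending only on $c$ and $\delta$ then suffices, whether or not the relaxation is tight.

For an example with growing rank, take the vertex set $\{\pm1\}^N$ with $N\ge3$, and the weights $C_{xy}=\prod_j\frac12(1-\rho x_jy_j)$ with $0<\rho<1$. The eigenvalues of $C$ are $(-\rho)^j$, with multiplicities $\binom Nj$. The matrix with entries $x^Ty/N$ is a solution of rank $N$, and $S_*=C+\rho I$. Corollary 4 excludes spurious points for
$$
p\ge\log_2n+\Big\lfloor\frac1{\rho(1-\rho)}\Big\rfloor .
$$
By comparison, the bound of [3] for generic costs is about $\sqrt{2n}$.

Theorem 3 also improves the rank-one theory. If $C$ is the Laplacian of a connected graph and $p=2$, then (2) is the energy of a Kuramoto network and $S_*=C$. All second-order critical points are synchronized whenever
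$$
\lambda_2+\lambda_3>\lambda_n ,
$$
for either the ordinary or the normalized Laplacian. The condition of [8, 12] is $2\lambda_2>\lambda_n$.

## 6 The spectahedron: nonlinear costs

On the spectahedron the largest eigenvalue plays no role. Its place in (3) is taken by the curvature of the cost. The proof is a quantitative form of the rank-deficiency argument of [5].

**Theorem 9.** *Let the only equality constraint be $\operatorname{Tr}X=1$, and let $p<n$. If*
$$
\lambda_1+\dots+\lambda_{p+1}>L,
$$
*then (2) has no spurious point. For every $p$, the right-hand side cannot be replaced by $cL$ with $c<1$.*

*Proof.* Let $Y$ be spurious. By (4), the smallest eigenvalue $-\eta$ of $S_Y$ is negative. Let $z$ be a corresponding unit eigenvector. It satisfies $z^TY=0$, because $S_YY=0$.

Let $s$ be the smallest eigenvalue of $Y^TY$, with unit eigenvector $v$. The tangent direction $zv^T$ has $\|\dot X\|^2=2s$, so $\eta\le Ls$. In particular $s>0$, and the projector $\Pi$ onto the range of $Y$ has rank $p$. We have $X\succeq s\Pi$ and $S_Y\succeq-Ls(I-\Pi)$.

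Let $u$ maximize $\omega=\|(I-\Pi)u\|^2$ among unit vectors in the range of $X_*$. Then $0<-\langle S_Y,X_*\rangle\le Ls\omega$. Hence $\omega>0$, and (4) gives $\langle S_*,\Pi\rangle\le L\omega$.

Adjoin the unit vector $(u-\Pi u)/\sqrt\omega$ to the range of $\Pi$. Since $S_*u=0$ and $\|\Pi u\|^2=1-\omega$, Ky Fan's minimum principle [1] gives
$$
\lambda_1+\dots+\lambda_{p+1}\le\langle S_*,\Pi\rangle+\frac{(\Pi u)^TS_*\Pi u}{\omega}\le\frac{\langle S_*,\Pi\rangle}{\omega}\le L .
$$

For the last statement, take $n=p+1$, $0<\lambda<L/p$ and
$$
f(X)=\lambda(1-X_{11})+L\sum_{j>1}X_{1j}^2 .
$$
Then $X_*=e_1e_1^T$ has cost zero, and $S_*=\lambda(I-e_1e_1^T)$ has trace $p\lambda$. If $Y$ has first row $z^T$ and remaining rows $Y_2$, its cost is $\lambda-\lambda\|z\|^2+L\|Y_2z\|^2$. The point $z=0$, $Y_2=I/\sqrt p$ is therefore a spurious local minimizer, and $p\lambda$ can be arbitrarily close to $L$. $\square$

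The theorem applies to the smoothed sparse PCA relaxation of [5], whose cost is $-\operatorname{Tr}(\Sigma X)+\rho\sum_{ij}(X_{ij}^2+\tau^2)^{1/2}$, with $L=\rho/\tau$. The guarantee deteriorates as $\tau\to0$, and it says nothing about the nonsmooth relaxation.

## 7 Conclusion

The number of columns needed by a low-rank factorization is governed by the spectrum of the optimal dual matrix. For linear costs under orthogonal trace constraints, spurious points disappear once the $p+1$ smallest eigenvalues add up to more than the largest one. When their sum is positive and smaller, spurious local minimizers can occur. The staircase algorithm thus exceeds the rank of a strictly complementary solution by at most a condition number. The same additive form holds for convex costs, block constraints and inexact computations.

These bounds are useful only when some condition number $\lambda_{n-l}/\lambda_{k+1}$, with $k$ and $l$ small, is moderate. The examples of Section 5 show that spurious minimizers exist, but not that a run started from one column must meet them. The best constants in Theorem 6 remain open, as does a bound of this kind for general constraints.
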